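# Friedrichs' Inequality and the Structure of Sobolev Spaces under Sobolev's Limiting Imbedding Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\Omega$ be a bounded open set in the space $E^n$, $n\ge2$, of points $t=(t_1,\dots,t_n)$, and let $l\ge1$, $1\le p<\infty$. We are concerned with inequalities of Friedrichs type,

$$\|x\|_m\le\varepsilon\|x\|_l+\sum_{j=1}^N|\lambda_j(x)|,\qquad x\in W_p^l(\Omega),\quad m<l.\tag{1.1}$$

Here $\|x\|_m$ is the $L_p$ norm of the Euclidean length of the vector $x^{(m)}$ of derivatives of order $m$, and the $\lambda_j$ are bounded linear functionals. We write $\|x\|_{m,D}$ if the integration extends only over $\Omega\cap D$.

ROTHE [20] based an existence theorem of the calculus of variations on such inequalities, assuming nothing about $\Omega$ except that Sobolev's imbedding theorems hold. He attaches a bounded number of functionals to each small cube inside $\Omega$, and shows that the rest of $\Omega$ contributes a small remainder. This yields compactness. It does not tell how many functionals the boundary requires. Nor does it tell whether $x$ can be linearly and stably approximated, in the norm of $W_p^l$, from finitely many functionals, as projection methods for variational problems require.

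We answer both questions under the hypothesis that the imbedding theorem holds with its limiting exponent:

**(S)** $W_r^1(\Omega)\subset L_{nr/(n-r)}(\Omega)$ *for some* $r$ *with* $1\le r\le p$, $r<n$.

Every John domain, in particular every bounded domain with the cone property, satisfies (S) for all $p$ [3]. The slit disc shows that no extension operator need exist. We use (S) only through its consequence

$$\|x\|_0\le A\,v^{1/n}\,(\|x\|_0+\|x\|_1),\qquad v=\mu\{x\ne0\},\quad x\in W_p^1(\Omega),\tag{1.2}$$

where $\mu$ is Lebesgue measure. *In Theorems 1.1–1.3 we assume (S), or merely (1.2).* Cubes have sides parallel to the axes, and $cQ$ is the concentric dilate of $Q$.

**Theorem 1.1.** *There are constants $M,N$, depending only on $n,l,p,A$, with the following property. To every cube $Q$ of side $\delta\le1$, however it meets $\partial\Omega$, there belong $N$ bounded linear functionals $\lambda_j$ on $W_p^l(\Omega)$, depending only on the restriction of $x$ to $\Omega\cap2Q$, such that*

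$$\sum_{m=0}^{l-1}\delta^{m-l}\|x\|_{m,Q}\le M\|x\|_{l,2Q}+\sum_{j=1}^N|\lambda_j(x)|.\tag{1.3}$$

**Theorem 1.2.** (a) *For $0<\delta\le1$ there are linear operators $T_\delta$ on $W_p^l(\Omega)$, of rank at most $C\delta^{-n}$, such that*

$$\|x-T_\delta x\|_m\le C\delta^{l-m}\|x\|_{W_p^l}\qquad(0\le m\le l),$$

*and $T_\delta x\to x$ in $W_p^l(\Omega)$ as $\delta\to0$. In particular $W_p^l(\Omega)$ has the bounded approximation property.*

(b) *There is a sequence of bounded projections of finite rank on $W_p^l(\Omega)$ which converges strongly to the identity.*

(c) *If $p>1$, then $W_p^l(\Omega)$ is isomorphic to $L_p(0,1)\oplus(\sum_kE_k)_{\ell_p}$ with finite dimensional spaces $E_k$. In particular it has an unconditional finite dimensional decomposition.*

Let $N(\varepsilon)$ be the least number of functionals with which (1.1) holds for $m=0$. Let $\Lambda_k$ be the $k$-th Ljusternik–Schnirelmann minimax value of $\|x\|_l^p$ without boundary conditions. By this we mean the infimum of all $\lambda$ for which $\{\|x\|_0=1,\ \|x\|_l^p\le\lambda\}$ has Krasnoselskii genus at least $k$.

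**Theorem 1.3.** *There are positive constants $c,c'$, depending only on $n,l,p$, such that*

$$N(\varepsilon)\sim c\,\mu(\Omega)\,\varepsilon^{-n/l}\quad(\varepsilon\to0),\qquad \Lambda_k\sim\Big(\frac{k}{c'\mu(\Omega)}\Big)^{lp/n}\quad(k\to\infty).$$

Rothe needs the imbeddings only for exponents below the limiting one. For Theorem 1.2 this is not enough. In fact no unbounded factor can be admitted in (1.2).

**Theorem 1.4.** *Let $n\ge3$, $1<p<n$, $p\ne2$. Let $\omega:(0,\infty)\to[1,\infty)$ be nonincreasing, with $\omega(v)\to\infty$ as $v\to0$. Then there is a bounded domain $\Omega\subset E^n$ such that*

(i) *(1.2) holds with $C\omega(v)$ in place of $A$;*

(ii) *$W_r^1(\Omega)\subset L_q(\Omega)$ whenever $1\le r<\infty$ and $0\le 1/r-1/q<1/n$;*

(iii) *for every $l\ge1$, the space $W_p^l(\Omega)$ fails the approximation property.*

Earlier results of the kind of Theorem 1.2 rest on the geometry of $\Omega$ or on an extension operator. FUČÍK, JOHN and NEČAS [9] obtained Schauder bases on regular domains. On extension domains $W_p^l$ is isomorphic to $L_p$ for $1<p<\infty$; see PEŁCZYŃSKI and WOJCIECHOWSKI [18]. The closest result without an extension operator is that of ROGINSKAYA and WOJCIECHOWSKI [19]: $W_1^1$ of a bounded simply connected plane domain has the bounded approximation property. We know of no earlier proof of the approximation property even for all John domains.

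For $p=2$, $l=1$, a Sobolev inequality gives eigenvalue bounds through the heat kernel (CHENG and LI [6]), a tool which is not available for other $p$. Orders of widths on John domains are due to BESOV [2] and VASIL'EVA [22]. Asymptotic formulae for approximation numbers on an interval are due to EDMUNDS and LANG [7]. A Weyl law for the $p$-Laplacian was conjectured by FRIEDLANDER [8] and proved by MAZUROWSKI [17] for a cohomological index and regular boundaries.

The proof of Theorem 1.1 (section 3) has three steps.

α) An entropy argument divides $\Omega\cap3Q$ into a bounded number of sets on which all bounded functions of bounded energy are nearly constant. The entropy increment is borrowed from TAO's proof of the regularity lemma [21].

β) DE GIORGI's iteration and the Borsuk–Ulam theorem then bound the dimension of any subspace on which the Poincaré inequality fails badly.

γ) A triangular selection, familiar from the theory of widths, turns this bound into linear functionals.

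Theorems 1.2 and 1.3 are deduced in sections 4 and 5. Theorem 1.4 is proved in section 6 and the Appendix. We do not decide whether (S) implies that $W_p^l(\Omega)$ has a Schauder basis, or that it is isomorphic to $L_p$ for $p>1$.

## 2. Preliminaries

All spaces are real. We put

$$\|x\|_D^p=\sum_{m=0}^l\|x\|_{m,D}^p$$

and norm $W=W_p^l(\Omega)$ by $\|x\|=\|x\|_\Omega$. The letter $C$ denotes constants which may change from line to line. A Banach space has the *approximation property* if the identity is a limit of operators of finite rank, uniformly on compact sets. It has the *bounded* approximation property if these operators can be taken uniformly bounded. Both properties pass to complemented subspaces.

*Remark.* It suffices to prove (1.1) or (1.3) on the common kernel of the $\lambda_j$. Indeed, we may assume the $\lambda_j$ independent and write $x=z+\sum\lambda_j(x)y_j$, with fixed $y_j$ and with $z$ in the kernel. The triangle inequality then gives the general case, after the $\lambda_j$ have been multiplied by suitable constants.

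**Lemma 2.1.** *(S) implies (1.2). If $\Omega$ satisfies (1.2), so does $\delta^{-1}\Omega$ for $\delta\le1$, with the same $A$.*

*Proof.* Let $y=|x|^{p/r}$. By Hölder's inequality and (S),

$$\|x\|_0^{p/r}=\|y\|_{L_r}\le v^{1/n}\|y\|_{L_{nr/(n-r)}}\le Cv^{1/n}\|x\|_0^{p/r-1}(\|x\|_0+\|x\|_1).$$

Under the dilation, the only change in (1.2) is a factor $\delta$ in front of $\|x\|_0$ on the right. ∎

The next lemma is well known (cf. [12]).

**Lemma 2.2.** *If (1.2) holds, there is $c_0>0$ with $\mu(\Omega\cap B(t,\delta))\ge c_0\delta^n$ for $t\in\overline\Omega$, $\delta\le1$. Moreover $\mu(\partial\Omega)=0$.*

*Proof.* Let $t\in\Omega$ and $a_k=(2^{-k}\delta)^{-n}\mu(\Omega\cap B(t,2^{-k}\delta))$. Applied to cutoff functions, (1.2) gives $a_{k+1}\le Ca_k^{1+p/n}$. If $a_0$ were small enough, $a_k$ would tend to zero, which is impossible at an interior point. The bound extends to $\overline\Omega$ by continuity. Hence no point of $\partial\Omega$ is a density point of $\partial\Omega$. ∎

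We shall quote the following facts, in which $1<p<\infty$.

A) $W_p^l$ of a cube is isomorphic to $L_p=L_p(0,1)$ [18].

B) If a reflexive space admits a sequence of finite rank projections converging strongly to the identity, it has a finite dimensional decomposition [13].

C) A closed subspace of $\ell_p$ with a finite dimensional decomposition is isomorphic to an $\ell_p$-sum of finite dimensional spaces [14].

D) For $p\ne2$, some closed subspace of $\ell_p$ fails the approximation property (DAVIE, FIGIEL, SZANKOWSKI; see [15; I, §2.d and II, §1.g]).

## 3. Proof of the local Friedrichs inequality

We begin with $l=1$. By Lemma 2.1 we may dilate so that $Q$ has side 1. The proof rests on four lemmas.

**Lemma 3.1.** *Let $b>0$ and $0<\sigma\le1$. Let $\mathcal K$ be the set of $y\in W_p^1(\Omega)$ which vanish outside $3Q$ and satisfy $|y|\le1$, $\|y\|_1\le b$. There is a partition of $V=\Omega\cap3Q$ into at most $N(n,p,A,b,\sigma)$ measurable sets such that*

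$$\int_V|y-\bar y|\,dt\le\sigma\qquad\text{for all }y\in\mathcal K,\tag{3.1}$$

*where $\bar y$ arises from $y$ by averaging over each set of the partition.*

*Proof.* If $\mu(V)\le\sigma/2$, the trivial partition will do. Otherwise let $\nu=\mu/\mu(V)$ on $V$, and put

$$h=\frac{\sigma}{4\cdot3^n},\qquad J=\frac2h+2,\qquad\theta=\frac{h}{8\log J},\qquad\tau=\frac{\theta h}{2m},$$

where the integer $m$ will be fixed at the end.

For $y\in\mathcal K$ choose $s\in[0,h)$ such that

$$\nu\{\operatorname{dist}(y,s+h\mathbb Z)<\tau\}\le\theta/m.\tag{3.2}$$

This is possible because the mean of the left member over $s$ is $2\tau/h$. The inverse images of the intervals $[s+ih,s+(i+1)h)$ form a partition $\mathcal P(y)$ of $V$ into at most $J$ sets.

Let $\mathcal P_0$ be the trivial partition. If (3.1) fails for $\mathcal P_{k-1}$ and some $y_k\in\mathcal K$, let $\mathcal P_k$ be the common refinement of $\mathcal P_{k-1}$ and $\mathcal P(y_k)$. Suppose that this happens for $k=1,\dots,m$. We estimate the entropy

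$$H(\mathcal P_m)=-\sum_{a\in\mathcal P_m}\nu(a)\log\nu(a)$$

from both sides.

On each set of $\mathcal P_{k-1}$ select the interval in which $y_k$ lies with the greatest probability. Let $\beta$ be the $\nu$-measure of the set where $y_k$ is outside the selected interval. A probability vector with largest entry $\pi$ has entropy at least $-\log\pi\ge1-\pi$. Hence $H(\mathcal P_k)-H(\mathcal P_{k-1})\ge\beta$.

On the other hand, $y_k$ is within $h+2\beta$ in $L_1(\nu)$ of a function which is constant on the sets of $\mathcal P_{k-1}$. Therefore

$$4h<\int|y_k-\bar y_k|\,d\nu\le2(h+2\beta).$$

Thus $\beta>h/2$, and

$$H(\mathcal P_m)\ge mh/2.\tag{3.3}$$

Each $a\in\mathcal P_m$ is given by conditions $y_k\in I_k$, $k=1,\dots,m$. For at most one set, $a_0$, all the $I_k$ contain 0. For $a\ne a_0$ the function

$$g_a=\min\Big\{1,\ \tau^{-1}\min_k\operatorname{dist}(y_k,\mathbb R\setminus I_k)\Big\}$$

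belongs to $W_p^1(\Omega)$ and vanishes outside $a$. Its gradient vanishes almost everywhere outside $a$, and is at most $\tau^{-1}\max_k|\nabla y_k|$ on $a$. Consequently

$$\sum_a\|g_a\|_1^p\le mb^p\tau^{-p}.$$

Let $G$ be the part of $V$ outside the $m$ exceptional sets in (3.2). Then $\nu(G)\ge1-\theta$, and $g_a=1$ on $a\cap G$.

Call $a\ne a_0$ *small* if $\mu(a)\le\kappa$. By (1.2),

$$\sum_{a\text{ small}}\mu(a\cap G)\le(2A)^p\kappa^{p/n}\,(3^n+mb^p\tau^{-p}).$$

We choose $\kappa$ so that the right member equals $\theta\sigma/2$. Then $1/\kappa\le Cm^{2n}$ with $C$ independent of $m$, and the union of the small sets has $\nu$-measure at most $2\theta$. There are at most $J^m$ small sets and at most $1+3^n/\kappa$ others. Conditioning on the union of the small sets, we obtain

$$H(\mathcal P_m)\le\log2+\log(1+3^n/\kappa)+2\theta m\log J\le C+2n\log m+mh/4.$$

For a sufficiently large $m=m(n,p,A,b,\sigma)$ this contradicts (3.3). The construction therefore stops earlier, at a partition into at most $J^m$ sets which satisfies (3.1). ∎

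**Lemma 3.2.** *There is $\eta=\eta(n,p,A)\in(0,1]$ such that, for $x\in W_p^1(\Omega)$, the condition $\mu(2Q\cap\{|x|>1\})\le\eta$ implies*

$$\|x\|_{0,Q}\le2+4\|x\|_{1,2Q}.$$

*Proof.* Fix $s\ge1$ and set

$$e(s)=s^{-p}\int_{2Q\cap\{s<|x|<2s\}}|\nabla x|^p\,dt,$$

$$s_j=(2-2^{-j})s,\qquad Q_j=(1+2^{-j})Q,\qquad Y_j=\mu(Q_j\cap\{|x|>s_j\}).$$

Let $\varphi_j$ be a cutoff function equal to 1 on $Q_{j+1}$ and to 0 outside $Q_j$, with $|\nabla\varphi_j|\le C2^j$. We apply (1.2) to $\varphi_j\min\{1,(|x|-s_j)_+/(s_{j+1}-s_j)\}$ and find

$$Y_{j+1}\le C_12^{jp}\,Y_j^{p/n}\,(Y_j+e(s)).$$

Choose $\eta$ with $2C_1\eta^{p/n}\le2^{-n}$. Either $Y_j\le e(s)$ for some $j$, or else induction gives $Y_j\le\eta2^{-nj}$ for all $j$. In both cases

$$\mu(Q\cap\{|x|>2s\})\le e(s).$$

Summation over $s=1,2,4,\dots$ yields

$$\|x\|_{0,Q}^p\le2^p+\sum_s(4s)^pe(s)\le2^p+4^p\|x\|_{1,2Q}^p.\qquad∎$$

**Lemma 3.3.** *There is $N=N(n,p,A)$ such that every subspace of $W_p^1(\Omega)$ of dimension $N+1$ contains an $x\ne0$ with $\|x\|_{0,Q}\le7\|x\|_{1,3Q}$.*

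*Proof.* Fix a cutoff function $\varphi$ equal to 1 on $2Q$ and to 0 outside $3Q$. Put

$$y(x)=\varphi\cdot\max\{-1,\min\{1,x\}\}.$$

If $\|x\|_{1,3Q}\le1$, then $y(x)\in\mathcal K$ for a suitable $b=b(n,p)$. Take the partition and the number $N$ given by Lemma 3.1 with $\sigma=\eta$.

Suppose that the assertion fails for some subspace. On it $\|\cdot\|_{0,Q}$ is a norm, and $\|x\|_{1,3Q}<1$ on the sphere $\|x\|_{0,Q}=7$. The integrals of $y(x)$ over the sets of the partition define an odd continuous map of this sphere into $\mathbb R^N$. By the Borsuk–Ulam theorem it vanishes at some $x$.

For this $x$, (3.1) gives $\int|y(x)|\,dt\le\eta$. Lemma 3.2 now yields $\|x\|_{0,Q}\le6$, a contradiction. ∎

**Lemma 3.4.** *There are at most $N$ linear functionals with $|\lambda_j(x)|\le\|x\|_{0,Q}$ on whose common kernel*

$$\|x\|_{0,Q}\le K\|x\|_{1,3Q},\qquad K=7\cdot2^{N+1}.$$

*Proof.* Otherwise we can choose $x_1,\lambda_1,\dots,x_{N+1},\lambda_{N+1}$ successively as follows. The element $x_j$ is annihilated by $\lambda_1,\dots,\lambda_{j-1}$ and satisfies $\|x_j\|_{0,Q}=1$, $\|x_j\|_{1,3Q}<1/K$. The functional $\lambda_j$, given by the Hahn–Banach theorem, satisfies $\lambda_j(x_j)=1$ and $|\lambda_j|\le\|\cdot\|_{0,Q}$.

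Applying $\lambda_i$ to $x=\sum c_jx_j$, we get $|c_i|\le\|x\|_{0,Q}+\sum_{j<i}|c_j|$. Hence

$$\sum|c_j|\le2^{N+1}\|x\|_{0,Q}.$$

Thus the $x_j$ are independent, and $7\|x\|_{1,3Q}<\|x\|_{0,Q}$ for every $x\ne0$ in their span. This contradicts Lemma 3.3. ∎

*Proof of Theorem 1.1.* For $0\le m<l$, divide $(1+m/l)Q$ into cubes of side $\delta/(2l)$. Their triples lie in $(1+(m+1)/l)Q$. Apply the dilated form of Lemma 3.4 to each of these cubes and to each derivative of $x$ of order $m$. We obtain a bounded number of functionals, each continuous with respect to $\|\cdot\|_{2Q}$, on whose common kernel

$$\|x\|_{m,(1+m/l)Q}\le C\delta\,\|x\|_{m+1,(1+(m+1)/l)Q}\qquad(0\le m<l).$$

Iteration gives (1.3) on the kernel. By the Remark in section 2 this suffices. ∎

## 4. Operators and projections of finite rank

In this section we prove Theorem 1.2. For $\delta\le1$ we use the auxiliary norm

$$[x]_D^p=\sum_{m=0}^l\delta^{(m-l)p}\|x\|_{m,D}^p,\qquad[x]=[x]_\Omega.$$

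Clearly $[x]_D\ge\|x\|_D$. All constants below are independent of $\delta$.

**Lemma 4.1.** *To every open cube $Q$ of side $\delta$ there belongs a linear operator $S_Q$ on $W$, of rank at most $C$, such that*

$$[x-S_Qx]_Q\le C\|x\|_{2Q}.\tag{4.1}$$

*If $Q\subset\Omega$, the right member may be replaced by $C\|x^{(l)}-(x^{(l)})_Q\|_{L_p(Q)}$, where $(\cdot)_Q$ denotes the mean over $Q$.*

*Proof.* If $Q\subset\Omega$, let $S_Qx$ be the polynomial of degree at most $l$ whose derivatives of orders $0,\dots,l$ have the same means over $Q$ as those of $x$. Then apply Poincaré's inequality repeatedly.

Otherwise let $Z$ be the common kernel of the functionals of Theorem 1.1. They are continuous for the seminorm $\|\cdot\|_{2Q}$, which therefore induces a norm on $W/Z$. Take an Auerbach basis of this quotient. Choose representatives $y_i$ with $\|y_i\|_{2Q}\le2$. The coordinate functionals satisfy $|\lambda_i'(x)|\le\|x\|_{2Q}$. Put

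$$S_Qx=\sum\lambda_i'(x)y_i.$$

Then $x-S_Qx\in Z$ and $\|x-S_Qx\|_{2Q}\le(1+2N)\|x\|_{2Q}$. Now (4.1) follows from (1.3). ∎

*Proof of* (a). We join the local operators as in the partition of unity method [1]. Let $Q$ run over the open cubes of side $\delta$, centered in $\frac\delta2\mathbb Z^n$, which meet $\Omega$. Take $\varphi_Q\in C_0^\infty(Q)$ with $\sum\varphi_Q=1$ on $\Omega$ and $|\varphi_Q^{(m)}|\le C\delta^{-m}$. Define

$$T=T_\delta=\sum_Q\varphi_QS_Q,\qquad R=R_\delta=I-T_\delta.$$

The rank of $T$ is at most $C\delta^{-n}$. By Leibniz' rule and bounded overlap,

$$[Rx]^p\le C\sum_Q[x-S_Qx]_Q^p.$$

For fixed $x$, the sum over the cubes $Q\subset\Omega$ tends to zero with $\delta$, by the continuity of translations in $L_p$. The remaining sum is at most $C\|x\|_D^p$, where $D$ is the $2\sqrt n\,\delta$-neighborhood of $\partial\Omega$. Hence

$$[R_\delta x]\le C\|x\|,\qquad[R_\delta x]\to0\quad(\delta\to0).\tag{4.2}$$

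This contains (a). ∎

To obtain projections we add a summand, a device which goes back to JOHNSON (see [5]).

**Lemma 4.2.** *Let $X$ be a Banach space. Suppose there are uniformly bounded finite rank projections $P_k$ on spaces $X\oplus\ell_p^{d_k}$, $d_k<\infty$, such that $\|P_k(x,0)-(x,0)\|\to0$ for each $x\in X$. Then $X\oplus\ell_p$ admits finite rank projections converging strongly to the identity.*

*Proof.* Identify $\ell_p^{d_k}$ with the coordinates $k+1,\dots,k+d_k$ of $\ell_p$. Extend $P_k$ by the identity on the first $k$ coordinates and by zero on the remaining ones. ∎

*Proof of* (b). Let $E$ be the $\ell_p$-sum of the ranges of the operators $\varphi_QS_Q$, each normed by $[\cdot]$. These ranges have bounded dimension. So $E$ is isomorphic to some $\ell_p^d$, with a constant independent of $\delta$.

Write $T=\Psi\Phi$, where $\Phi x=(\varphi_QS_Qx)_Q\in E$ and $\Psi$ is summation over $Q$. By (4.1) and bounded overlap,

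$$\|\Phi x\|_E\le C[x],\qquad[\Psi\xi]\le C\|\xi\|_E.\tag{4.3}$$

For $x\in W$ and $\xi\in E$ define

$$L(x,\xi)=\Phi x+\xi-\Phi\Psi\xi,\qquad J\xi=(\Psi\xi,\xi),\qquad U(x,\xi)=(R(x-\Psi\xi),\xi).$$

Since $LJ=I$, the operator $I-JL$ projects $W\oplus E$ onto $\ker L$, which has finite codimension.

If $L(x,\xi)=0$, then application of $\Psi$ gives $Tx=-R\Psi\xi$, that is, $x=R(x-\Psi\xi)$. Thus $U$ is the identity on $\ker L$, and $G=(I-JL)U$ is again a projection onto $\ker L$. From (4.2), (4.3) and $\|\cdot\|\le[\cdot]$ we get

$$\|G(x,\xi)\|\le C([Rx]+\|\xi\|_E).$$

By (4.2), the projections $I-G$ for $\delta=1/k$ satisfy the hypothesis of Lemma 4.2.

It remains to see that $W\oplus\ell_p$ is isomorphic to $W$. Let $u_i$ be translates and dilates of one test function, supported in disjoint balls in $\Omega$ and normalized by $\|\partial_1^lu_i\|_{L_p}=1$. They span a copy of $\ell_p$. It is complemented by means of the functionals

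$$x\mapsto\int\partial_1^lx\;|\partial_1^lu_i|^{p-1}\operatorname{sgn}\partial_1^lu_i\,dt.$$

Since $\ell_p\oplus\ell_p\cong\ell_p$, the assertion follows. ∎

*Proof of* (c). Now let $Q$ run over the Whitney cubes of $\Omega$, and let $\psi_Q$ be the usual partition of unity subordinate to the cubes $Q^*=\frac{11}{10}Q$. On $\frac12Q$ all members of this partition except $\psi_Q$ vanish. Let $\pi_Qx$ be the polynomial of degree less than $l$ whose derivatives of orders less than $l$ have the same means over $\frac12Q$ as those of $x$. Then

$$\Pi x=\sum\psi_Q\pi_Qx$$

satisfies $\Pi^2=\Pi$.

By Poincaré's inequality, $I-\Pi=\sum\psi_Q(I-\pi_Q)$ factors boundedly through the $\ell_p$-sum of the spaces $W_p^l(Q^*)$, each normed by $[\cdot]_{Q^*}$ with $\delta$ the side of $Q$. By A) this sum is isomorphic to $L_p$. Hence $\Pi$ is bounded, and $\ker\Pi$ is isomorphic to a complemented subspace of $L_p$. Pełczyński's decomposition method gives $\ker\Pi\oplus L_p\cong L_p$.

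Let $Y$ be the range of $\Pi$. Its restrictions to each Whitney cube form a space of bounded dimension, so $Y$ is isomorphic to a subspace of $\ell_p$. Restriction to an interior cube, followed by an extension with compact support in $\Omega$, shows that $W$ contains a complemented copy of $L_p$. Therefore

$$W\cong W\oplus L_p\cong Y\oplus L_p\cong(Y\oplus\ell_p)\oplus L_p.\tag{4.4}$$

By (b), there are finite rank projections $P_k$ on $Y\oplus L_p$ converging strongly to the identity. Let $\mathcal E_m$ act as the identity on $Y$ and as the $m$-th dyadic conditional expectation on $L_p$. For fixed $k$ and large $m$, the restriction of $P_k\mathcal E_m$ to the range of $P_k$ has an inverse $V_m$, which tends to the identity. Then $\mathcal E_mV_mP_k$ is a projection with range in $Y\oplus\ell_p^{2^m}$, and it tends to $P_k$ in norm as $m\to\infty$.

Thus Lemma 4.2 applies to $Y$. By B) and C), $Y\oplus\ell_p$ is isomorphic to an $\ell_p$-sum of finite dimensional spaces. Together with (4.4) and the unconditionality of the Haar basis, this proves (c). ∎

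## 5. The asymptotic number of functionals

We prove both parts of Theorem 1.3 at once. For a bounded open set $D$, let $\nu(D,\varepsilon)$ be the least $k$ for which there is an admissible map $W_p^l(D)\to\mathbb R^k$ all of whose zeros satisfy

$$\int_D|x|^p\,dt\le\varepsilon^p\int_D|x^{(l)}|^p\,dt.\tag{5.1}$$

"Admissible" means either "continuous and linear" throughout, or "continuous and odd" throughout. In both cases maps belonging to several subsets of $D$ can be composed with the restrictions and written side by side. At a common zero, the corresponding inequalities (5.1) can be added. We claim that

$$\varepsilon^{n/l}\nu(\Omega,\varepsilon)\to c_*\mu(\Omega),\qquad 0<c_*<\infty,\tag{5.2}$$

where $c_*$ depends only on $n,l,p$ and the meaning of "admissible".

*Cubes.* Let $f(\varepsilon)$ be the value of $\nu$ for the unit cube. It is nonincreasing, and it is finite by Poincaré's inequality on small subcubes. For a cube of side $s$ the value is $f(\varepsilon s^{-l})$. Subdivision therefore gives $f(\varepsilon)\le k^nf(\varepsilon k^l)$. Taking $k=\lceil(\varepsilon_0/\varepsilon)^{1/l}\rceil$ with fixed $\varepsilon_0$, we see that $\varepsilon^{n/l}f(\varepsilon)$ converges to its infimum $c_*$.

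Place a dilate of a fixed test function in each of the $k^n$ subcubes. If $\varepsilon k^l$ is small enough, no nonzero element of their span satisfies (5.1). Then $f(\varepsilon)\ge k^n$ by the Borsuk–Ulam theorem. Thus $c_*>0$, and (5.2) holds for cubes.

*The upper estimate.* Let $\Omega'\subset\Omega$ be a finite union of disjoint open cubes. Fix $\theta>0$, and define $\delta$ by $M\delta^l=\theta\varepsilon$. By Lemma 2.2, the number of cubes of a grid of mesh $\delta$ which meet $\Omega\setminus\Omega'$ is at most

$$C\delta^{-n}\big(\mu(\Omega\setminus\Omega')+o(1)\big).$$

If the functionals of Theorem 1.1 vanish for all these cubes, then $\|x\|_{0,\Omega\setminus\Omega'}^p\le2^n(\theta\varepsilon)^p\|x\|_l^p$. Hence

$$\limsup_{\varepsilon\to0}\varepsilon^{n/l}\,\nu\big(\Omega,(1+2^n\theta^p)^{1/p}\varepsilon\big)\le c_*\mu(\Omega')+C\theta^{-n/l}\mu(\Omega\setminus\Omega').$$

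Let first $\mu(\Omega\setminus\Omega')$ and then $\theta$ tend to zero.

*The lower estimate.* Subdivide an open cube $K\supset\overline\Omega$ into equal small cubes. Use (5.1) with $\varepsilon$ on $\Omega$ and on the cubes whose closures miss $\overline\Omega$. Use it with $\theta\varepsilon$ on the cubes whose closures meet $\partial\Omega$, and let $\beta$ be their total measure. Addition gives (5.1) on $K$ with $(1+\theta^p)^{1/p}\varepsilon$. Therefore

$$(1+\theta^p)^{-n/(lp)}c_*\mu(K)\le\liminf_{\varepsilon\to0}\varepsilon^{n/l}\nu(\Omega,\varepsilon)+c_*\mu(K\setminus\Omega)+c_*\theta^{-n/l}\beta.$$

As the subdivision is refined, $\beta\to\mu(\partial\Omega)=0$. Letting then $\theta\to0$, we obtain (5.2).

For linear maps, $\nu(\Omega,\varepsilon)=N(\varepsilon)$ by the Remark in section 2. For odd maps, let $\gamma(\lambda)$ be the genus of $\{\|x\|_0=1,\ \|x\|_l^p\le\lambda\}$. Then

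$$\gamma(\lambda)\le\nu(\Omega,\varepsilon)\le\gamma(\varepsilon^{-p})\qquad\text{for }\lambda<\varepsilon^{-p}.$$

The first inequality follows by restriction. For the second, an odd continuous map $g$ of the set with $\lambda=\varepsilon^{-p}$ into a unit sphere yields the admissible map $(\|x\|_0-\varepsilon\|x\|_l)_+\,g(x/\|x\|_0)$, extended by zero. Hence $\gamma(\lambda)\sim c_*\mu(\Omega)\lambda^{n/(lp)}$, which is the assertion about $\Lambda_k$. ∎

## 6. The limiting exponent cannot be dispensed with

By a *network* we mean a connected graph with a distinguished vertex $o$ and edges $e_1,e_2,\dots$ of weights $\kappa_k>0$. The edge $e_k$ joins distinct vertices $a_k,b_k$. We require $a_k\in V_{k-1}$, where $V_0=\{o\}$ and $V_k=V_{k-1}\cup\{b_k\}$. Let $\mathcal D$ be the Banach space of functions $F$ on the vertices for which

$$\|F\|_{\mathcal D}^p=|F(o)|^p+\sum_k\kappa_k|F(a_k)-F(b_k)|^p<\infty.$$

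Theorem 1.4 is an immediate consequence of the next two theorems. The first is proved in the Appendix.

**Theorem 6.1.** *For $1<p<\infty$, $p\ne2$, there is a network for which $\mathcal D$ fails the approximation property.*

**Theorem 6.2.** *Let $n\ge3$, $1<p<n$, and let $\omega$ be as in Theorem 1.4. To every network there corresponds a bounded domain $\Omega$ with properties* (i) *and* (ii) *such that, for every $l$, the space $\mathcal D$ is isomorphic to a complemented subspace of $W_p^l(\Omega)$.*

We use rooms joined by thin passages, a classical source of counterexamples [16]. For the realization of nonlocal quadratic energies by thin conductors, compare [4].

*Proof. Step 1: the skeleton.* We shall select families $\mathcal C_j$ of $M_j$ dyadic subcubes of $[0,1]^{n-1}$ of side $2^{-j}$, with $M_0=1$. Each $\mathcal C_{j+1}$ consists either of all children of the cubes of $\mathcal C_j$, or of exactly one child of each. We shall also select integers $0=j_0<j_1<\cdots$. We say that $j$ belongs to *stage* $k$ if $j_k\le j<j_{k+1}$.

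Assign distinct numbers $u_a\in[0,1/100]$ to the vertices. Let $w=(1,2,0,\dots,0)$ and $w'=(1,0,\dots,0)$ in $E^{n-1}$. For $q\in\mathcal C_j$ with center $t_q$, put

$$z(a,q)=(t_q+2^{-j}u_aw,\ 2^{-j}),\qquad z^*(q)=(t_q+2^{-j-2}w',\ 2^{-j}).$$

For $j$ in stage $k$, the segments of *generation* $j$ are the following:

- the segments $[z(a,q),z(a,q')]$, where $a\in V_k$, $q\in\mathcal C_j$, and $q'\in\mathcal C_{j+1}$ is a child of $q$; they are said to belong to $a$;
- if $j=j_k$ and $k\ge1$, for each $q\in\mathcal C_j$ the *passage* $[z(a_k,q),z^*(q)]$, and the segment $[z^*(q),z(b_k,q)]$, which is said to belong to $b_k$.

Their lengths lie between $2^{-j}/5$ and $C2^{-j}$.

Two segments meet at most in a common endpoint. Indeed, segments of one generation over different cubes are disjoint. If two descending segments over the same cube, belonging to different vertices, had a common point, then $w$ would be parallel to a vector with entries $0,\pm1$. Finally, $z^*(q)$ is not on the line containing the points $z(a,q)$.

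*Step 2: the domain.* The *tube* of relative radius $\rho$ about a segment of generation $j$ is its open $\rho2^{-j}$-neighborhood. Consider nearby pairs of segments of equal or consecutive generations, the earlier generation $j$ being in stage $k$. Up to translation and dilation they form finitely many configurations, determined by $V_{k+1}$.

Hence there are numbers $1/100\ge r_0\ge r_1\ge\cdots>0$, *independent of the choice of the $\mathcal C_j$ and $j_k$*, with the following property. If the relative radii in each stage $k$ are at most $r_k$, then tubes about disjoint segments are disjoint, and tubes about adjacent segments meet only within $2^{-j}/100$ of the common endpoint. In particular the tubes have bounded overlap.

Put

$$\bar\kappa_k=\max(1,\kappa_1,\dots,\kappa_k),\qquad\Theta_k=2^{kp}\,\bar\kappa_k\,r_{k+1}^{1-n},\qquad\Gamma_j=M_j2^{-j(n-p)}.$$

Taking all children multiplies $\Gamma_j$ by $2^{p-1}>1$. Taking one child multiplies it by $2^{p-n}<1$. Starting from $j_k$, we take all children for a large number of steps. Then we take one child for as long as $\Gamma_j$ remains at least $\Theta_{k+1}$, and call the generation reached $j_{k+1}$. Thus $j_{k+1}$ can be made as large as we please. Summing geometric series, we have for $k\ge1$

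$$\Theta_k\le\Gamma_{j_k}\le2^n\Theta_k,\qquad\sum_{j\text{ in stage }k}(r_{k+1}^{n-1}\Gamma_j)^{-1/p}\le C2^{-k}\bar\kappa_k^{-1/p}.\tag{6.1}$$

The passages of stage $k$ receive the relative radius $\rho_k$ defined by

$$\rho_k^{n-1}\Gamma_{j_k}=\kappa_k.\tag{6.2}$$

By (6.1), $\rho_k\le r_k$. All other segments of stage $k$ receive the relative radius $r_k$. Let $\Omega$ be the union of all the tubes.

Let $\tau_i$ be the least relative radius in the generations up to $i+1$. By (6.1) and (6.2), $\rho_k$ has a positive lower bound which does not depend on $j_1,j_2,\dots$. Given any nondecreasing sequence $1\le\omega_i\to\infty$, we can therefore let the $j_k$ grow so fast that

$$\tau_i^{-2n}\le C\omega_i.\tag{6.3}$$

*Step 3: the imbeddings.* For $q\in\mathcal C_j$, $j$ in stage $k$ and $a\in V_k$, let $B(a,q)\subset\Omega$ be the ball of radius $r_k2^{-j}$ about $z(a,q)$. Let $B_0$ be the ball for $a=o$, $j=0$. We write $y_B$ for the mean of $y$ over $B$.

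Every $t\in\Omega$ is joined to $B_0$ by a chain of tubes. One ascends along the segments of a vertex up to the generation in which that vertex first appears, crosses the passage there, and continues in the same way. Thus $\Omega$ is connected. The chain has a bounded number of tubes in each generation $i$. They lie within $C_02^{-i}$ of $t$, where $C_0=C_0(n)\ge\operatorname{diam}\Omega$, and they share balls of radius at least $\tau_i2^{-i-1}$ with their neighbors.

For a convex set $U$ and a ball $B\subset U$ one has [10; Lemma 7.16]

$$|y(t')-y_B|\le\frac{(\operatorname{diam}U)^n}{n\,\mu(B)}\int_U|t'-s|^{1-n}|\nabla y(s)|\,ds\qquad\text{for almost all }t'\in U.$$

We use this in the first tube with $t'=t$. In each further tube we average $t'$ over the ball shared with the preceding one. For every $y$ which is of class $W_1^1$ on each tube, we obtain

$$|y(t)-y_{B_0}|\le C\int_\Omega H(t-s)\,|\nabla y(s)|\,ds.\tag{6.4}$$

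Here $H(t)=\tau_i^{-2n}|t|^{1-n}$ for $C_02^{-i-1}<|t|\le C_02^{-i}$, and $H(t)=0$ for $|t|>C_0$.

Let $v_i$ be the volume of a ball of radius $C_02^{-i}$. In (6.3) choose

$$\omega_0=1,\qquad\omega_{i+1}=\min\{\omega_i+1,\ \omega(v_{i+1})\}.$$

Since $\omega_i\le i+1$, the kernel $H$ lies in $L_s$ for all $1\le s<n/(n-1)$. Young's inequality gives (ii).

Let $S=\{y\ne0\}$ have measure $v\in(v_{i+1},v_i]$. Since $H$ is radially decreasing,

$$\sup_t\int_SH(t-s)\,ds\le C\sum_{i'\ge i}2^{-i'}\omega_{i'}\le C2^{-i}\omega_i\le Cv^{1/n}\omega(v).$$

This bounds the norm on $L_p(S)$ of the integral operator in (6.4), and $\nabla y=0$ almost everywhere outside $S$. Also $v^{1/p}|y_{B_0}|\le Cv^{1/n}\|y\|_0$, because $p<n$. This proves (i).

*Step 4: a map from $W_p^1(\Omega)$ to $\mathcal D$.* Let $U$ be a tube of generation $j$ and relative radius $\rho$. Let $B,B'\subset\Omega$ be balls about the endpoints of its segment, with radii between $\rho2^{-j}$ and $2^{-j}$. Then

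$$\rho^{n-1}2^{-j(n-p)}\,|y_B-y_{B'}|^p\le C\int_{U\cup B\cup B'}|\nabla y|^p\,dt.\tag{6.5}$$

To see this, dilate to $j=0$ and normalize the integral to 1. Sliding a ball of radius $\rho$ along the segment changes the mean by at most

$$C\rho^{1-n}\int_U|\nabla y|\,dt\le C\rho^{(1-n)/p}.$$

Enlarging a radius $s\ge\rho$ by a factor at most 2 changes the mean by at most $Cs^{1-n/p}\le C\rho^{(1-n)/p}s^{1-1/p}$. These terms form a geometric series, and (6.5) follows.

Let $F_j(a)$ be the average of $y_{B(a,q)}$ over $q\in\mathcal C_j$. For $j$ in stage $k$, (6.5) with $\rho=r_{k+1}/2$ and Jensen's inequality give

$$|F_{j+1}(a)-F_j(a)|\le C(r_{k+1}^{n-1}\Gamma_j)^{-1/p}\|y\|_1.$$

By (6.1) the limits $F(a)=\lim_jF_j(a)$ exist, $|F(o)|\le C(\|y\|_0+\|y\|_1)$, and

$$\kappa_k^{1/p}\,|F(a)-F_{j_k}(a)|\le C2^{-k}\|y\|_1\qquad(a\in V_k,\ k\ge1).$$

Next apply (6.5) with $\rho=\rho_k$ to the two horizontal segments over each $q\in\mathcal C_{j_k}$. By (6.2),

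$$\kappa_k|F_{j_k}(a_k)-F_{j_k}(b_k)|^p\le C\int|\nabla y|^p\,dt,$$

where the integral extends over the tubes of generation $j_k$. Summation over $k$ shows that $Py=F$ defines a bounded operator $P:W_p^1(\Omega)\to\mathcal D$.

*Step 5: a right inverse.* Given $F\in\mathcal D$, let $y=F(a)$ on all tubes belonging to $a$. On the passages of stage $k$ let

$$y=F(a_k)+\chi(s)\,\big(F(b_k)-F(a_k)\big).$$

Here $s$ is the affine coordinate along the axis, equal to 0 and 1 at its ends, and $\chi$ is a fixed smooth function equal to 0 for $s\le1/3$ and to 1 for $s\ge2/3$. By Step 2, $y$ is well defined and smooth in $\Omega$, and $Py=F$.

Let $g=2^{j_k}|F(a_k)-F(b_k)|$ on the passages of stage $k$, and $g=0$ elsewhere. By (6.2), $\|g\|_{L_p}\le C\|F\|_{\mathcal D}$. Since $|\nabla y|\le Cg$, (6.4) gives $\|y\|_0\le C\|F\|_{\mathcal D}$.

Now put $x=t_n^{l-1}y/(l-1)!$. On the passages of stage $k$ we have $|t_n|\le C2^{-j_k}$, and $|y^{(i)}|\le C2^{(i-1)j_k}g$ for $1\le i\le l$. Leibniz' rule yields

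$$|x^{(l)}|\le Cg,\qquad|x^{(m)}|\le C(|y|+g)\quad(m<l).$$

Thus $F\mapsto x$ is bounded from $\mathcal D$ to $W_p^l(\Omega)$. The passages are horizontal, so $\partial_ny=0$ and $\partial_n^{l-1}x=y$. Hence $F\mapsto x$ is a right inverse of the bounded operator $P\partial_n^{l-1}:W_p^l(\Omega)\to\mathcal D$. ∎

## Appendix

*Proof of Theorem 6.1.* The idea of recovering a linear structure by averaging derivatives over a product measure is taken from GODEFROY and KALTON [11].

Let $X\subset\ell_p$ be as in D), and let $p'=p/(p-1)$. We may assume that $X^\perp\subset\ell_{p'}$ is the closed span of finitely supported vectors. Indeed, take a biorthogonal system $(y_i,y_i^*)$ such that the $y_i$ span a dense subspace of $X^\perp$, with the $y_i^*$ extended to $\ell_{p'}$. Choose finitely supported $z_i$ with $\sum\|y_i^*\|\,\|z_i-y_i\|<1$. The automorphism $I+\sum y_i^*\otimes(z_i-y_i)$ maps $X^\perp$ onto the closed span of the $z_i$. The annihilator of this span is therefore isomorphic to $X$.

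Let $\mathcal J$ be the set of those $j$ for which the coordinate $\xi_j$, as a functional on $X$, is not a linear combination of the preceding ones. In what follows $j$ runs over $\mathcal J$. On $X$ we have unique relations

$$\xi_k=\sum_{j\le k}\alpha_{kj}\xi_j\qquad(k=1,2,\dots).\tag{A.1}$$

They imply every finite linear relation valid on $X$. By our assumption, every $\xi\in\ell_p$ satisfying (A.1) thus belongs to $X$.

Let $g_j$ be the coordinates of $\mathbb R^{\mathcal J}$ with the standard Gaussian product measure. Expectations $\mathbb E$ and norms $|\cdot|_p$ refer to this measure. Starting with $c_1=2$, define recursively

$$L_k=\frac{2^{-k}}{c_k},\qquad w_k=\Big(\frac{\alpha_{kj}}{L_j}\Big)_{j\le k},\qquad U_k=\sum_{j\le k}w_{kj}g_j,\qquad c_{k+1}=2c_k(1+|U_k|_{p'}).$$

Put

$$G_k^\xi=\sum_{j\le k}L_j\xi_jg_j,\qquad D_kf=\frac{f(\cdot+h_kw_k)-f}{h_k}.$$

For $\xi\in X$, (A.1) gives

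$$D_kG_k^\xi=\xi_k,\qquad\mathbb E(G_i^\xi U_k)=\xi_k\quad(i\ge k).\tag{A.2}$$

A change of variables shows that $\mathbb ED_kf=\mathbb E(fZ_k)$, where

$$Z_k=h_k^{-1}\Big(\exp\big(h_kU_k-\tfrac12h_k^2|w_k|^2\big)-1\Big).$$

We choose $h_k>0$ so small that $|Z_k-U_k|_{p'}\le2^{-k}$.

Let $\mathcal A_0$ be the trivial partition of $\mathbb R^{\mathcal J}$. Choose successively finite partitions $\mathcal A_k$ into Borel sets of positive measure, each refining its predecessor, and $\mathcal A_k$-measurable approximations of the $g_j$, $j\le k$. Replacing the $g_j$ in $G_k^\xi$ by these approximations, we obtain functions $F_k^\xi$ which are linear in $\xi$. Translation by $h_kw_k$ is bounded from $L_{2p}$ to $L_p$, so we can arrange that

$$c_{k+1}|F_k^\xi-G_k^\xi|_p+|D_k(F_k^\xi-G_k^\xi)|_p\le2^{-k}\|\xi\|.\tag{A.3}$$

The vertices of the network are the pairs $(k,a)$ with $a\in\mathcal A_k$, and $o$ is the vertex with $k=0$. A function on the vertices is a sequence $F=(F_k)$ of $\mathcal A_k$-measurable functions. We put

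$$\|F\|_{\mathcal D}^p=|F_0|^p+\sum_{k\ge1}\big(c_k^p\,|F_k-F_{k-1}|_p^p+|D_kF_k|_p^p\big).$$

This is the norm of a network. The first term in the sum joins each set of $\mathcal A_k$ to the set of $\mathcal A_{k-1}$ containing it. The second joins certain pairs of sets of $\mathcal A_k$. We number the edges in this order, level by level.

With $F_0^\xi=0$, it follows from (A.2), (A.3) and the choice of $L_k$ that

$$c_k|F_k^\xi-F_{k-1}^\xi|_p\le C2^{-k}\|\xi\|,\qquad|D_kF_k^\xi|_p\le|\xi_k|+2^{-k}\|\xi\|.$$

Thus $\xi\mapsto F^\xi$ is bounded from $X$ to $\mathcal D$.

Conversely, let $F\in\mathcal D$. Then $F_k$ converges in $L_p$ to some $F_\infty$, and

$$|F_k|_p\le2\|F\|_{\mathcal D},\qquad|F_\infty-F_k|_p\le2\|F\|_{\mathcal D}/c_{k+1}.$$

Put $\zeta_k=\mathbb E(F_\infty U_k)$. Then

$$|\zeta_k-\mathbb ED_kF_k|\le|F_\infty-F_k|_p\,|U_k|_{p'}+|F_k|_p\,|U_k-Z_k|_{p'}\le3\cdot2^{-k}\|F\|_{\mathcal D}.$$

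Hence $F\mapsto\zeta$ is bounded from $\mathcal D$ to $\ell_p$. Since $U_k=\sum_j\alpha_{kj}U_j$, the sequence $\zeta$ satisfies (A.1) and lies in $X$. For $F=F^\xi$ we have $\zeta=\xi$, by (A.2) and (A.3).

So $X$ is isomorphic to a complemented subspace of $\mathcal D$, and $\mathcal D$ fails the approximation property. ∎

## Bibliography

[1] BABUŠKA, I., & J. M. MELENK, The partition of unity method. Int. J. Numer. Methods Engrg. **40**, 727–758 (1997).

[2] BESOV, O. V., Kolmogorov widths of Sobolev classes on an irregular domain. Proc. Steklov Inst. Math. **280**, 34–45 (2013).

[3] BOJARSKI, B., Remarks on Sobolev imbedding inequalities. Lecture Notes in Math. **1351**, 52–68 (1988).

[4] CAMAR-EDDINE, M., & P. SEPPECHER, Closure of the set of diffusion functionals with respect to the Mosco-convergence. Math. Models Methods Appl. Sci. **12**, 1153–1176 (2002).

[5] CASAZZA, P. G., Approximation properties. Handbook of the Geometry of Banach Spaces, vol. 1. Amsterdam: North-Holland 2001.

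[6] CHENG, S.-Y., & P. LI, Heat kernel estimates and lower bound of eigenvalues. Comment. Math. Helv. **56**, 327–338 (1981).

[7] EDMUNDS, D. E., & J. LANG, Asymptotic formulae for s-numbers of a Sobolev embedding and a Volterra type operator. arXiv:1504.02515.

[8] FRIEDLANDER, L., Asymptotic behaviour of the eigenvalues of the p-Laplacian. Comm. Partial Differential Equations **14**, 1059–1069 (1989).

[9] FUČÍK, S., O. JOHN & J. NEČAS, On the existence of Schauder bases in Sobolev spaces. Comment. Math. Univ. Carolinae **13**, 163–175 (1972).

[10] GILBARG, D., & N. S. TRUDINGER, Elliptic Partial Differential Equations of Second Order, 2nd ed. Berlin: Springer 1983.

[11] GODEFROY, G., & N. J. KALTON, Lipschitz-free Banach spaces. Studia Math. **159**, 121–141 (2003).

[12] HAJŁASZ, P., P. KOSKELA & H. TUOMINEN, Sobolev embeddings, extensions and measure density condition. J. Funct. Anal. **254**, 1217–1234 (2008).

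[13] JOHNSON, W. B., H. P. ROSENTHAL & M. ZIPPIN, On bases, finite dimensional decompositions and weaker structures in Banach spaces. Israel J. Math. **9**, 488–506 (1971).

[14] JOHNSON, W. B., & M. ZIPPIN, On subspaces of quotients of $(\sum G_n)_{\ell_p}$ and $(\sum G_n)_{c_0}$. Israel J. Math. **13**, 311–316 (1972).

[15] LINDENSTRAUSS, J., & L. TZAFRIRI, Classical Banach Spaces I, II. Berlin: Springer 1977, 1979.

[16] MAZ'YA, V., Sobolev Spaces, 2nd ed. Berlin: Springer 2011.

[17] MAZUROWSKI, L., A Weyl law for the p-Laplacian. Preprint, 2019.

[18] PEŁCZYŃSKI, A., & M. WOJCIECHOWSKI, Sobolev spaces. Handbook of the Geometry of Banach Spaces, vol. 2. Amsterdam: North-Holland 2003.

[19] ROGINSKAYA, M., & M. WOJCIECHOWSKI, Bounded approximation property for Sobolev spaces on simply-connected planar domains. arXiv:1401.7131.

[20] ROTHE, E. H., An existence theorem in the calculus of variations based on Sobolev's imbedding theorems. Arch. Rational Mech. Anal. **21**, 151–162 (1966).

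[21] TAO, T., Szemerédi's regularity lemma revisited. Contrib. Discrete Math. **1**, 8–28 (2006).

[22] VASIL'EVA, A. A., Widths of weighted Sobolev classes on a John domain. Proc. Steklov Inst. Math. **280**, 91–119 (2013).
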